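# On the Sufficiency of Markovian and Finite-Memory Policies for Covariance Steering with Nonmonotone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chance-constrained covariance steering is often solved over policies that are affine in the whole state history. Kumagai and Oguri showed that an optimal policy of this kind is Markovian if the cost is quadratic and every constraint is monotone in the covariance. *How much memory is needed without these assumptions?* We answer this for linear Gaussian systems with $n$ states and $m$ inputs, when the cost and constraints depend only on the separate laws of each state and each input.

Take any history-affine policy. If $m\le n$ and its state covariances are nonsingular, all these laws are reproduced exactly by an affine controller that stores one scalar. They are also reproduced by a deterministic, generally nonlinear, Markovian policy. Without the two conditions, an affine controller needs at most $\max\{n+1,m\}-r$ scalars at a step where the state covariance has rank $r$. This bound is sharp for all $n$, $m$ and $r$.

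For quadratic cost and monotone input constraints, we also allow arbitrary constraints on the state moments. An optimal policy is then almost surely affine in the current state at every step where a range condition holds. We give extensions to output feedback and exact value-at-risk costs.

## I. Introduction

Covariance steering designs a feedback law together with the uncertainty it produces. Common chance constraints become convex when the input is allowed to be affine in all past states [2], [3]. The resulting controller, however, has a memory that grows with the horizon.

Kumagai and Oguri [1, Theorem 1] proved that an optimal controller does not use this memory, provided that the cost is quadratic and a smaller covariance never destroys feasibility. Their proof deletes the part of the input that is uncorrelated with the current state. This shrinks later covariances, so monotonicity is essential to it. The theorem therefore excludes exact covariance assignment, exact probabilities of avoiding a bounded obstacle, and lower bounds on excitation or thrust. They also ask whether affine policies are globally optimal under constraints.

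Some equality constraints have been treated by other methods. Liu, Rapakoulias and Tsiotras [4] prove that affine Markovian feedback is optimal for terminal covariance assignment without chance constraints. They also match the state covariances and cost of any policy by adding fresh $m$-dimensional noise at each step. Rapakoulias and Tsiotras [5] allow linearized chance constraints, using Lagrange multipliers and the inverses of the dynamics and covariance matrices. Balci and Bakolas [6] study one step with both adjacent state covariances frozen, a viewpoint we adopt.

For Markov decision processes, Derman and Strauch [7] preserve all one-time laws with a *randomized* Markovian policy. Feinberg and Piunovskiy [8] obtain a deterministic one in atomless models, but preserve only *finitely many* expectations.

This paper preserves the entire laws with a deterministic policy, so no monotonicity is needed. We borrow two tools from other fields. The first is a low-rank factorization of matrix polynomials [9], [10]. The second is the use of perturbations that are invisible in finitely many projections, familiar from tomography and marginal problems [11]. We iterate these in the manner of convex integration [12].

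**Summary of Contributions:**

- Every history-affine policy has the same marginal laws as an affine controller of order at most $\max\{n+1,m\}-\operatorname{rank}\operatorname{Cov}(x_k)$ at step $k$. If input covariances may decrease, order $n-\operatorname{rank}\operatorname{Cov}(x_k)$ suffices. Both bounds are sharp (Theorem 1 and Proposition 1).
- If $m\le n$ and the state covariances are nonsingular, a deterministic Markovian policy has the same marginal laws. For other cases we give a necessary and sufficient condition (Theorem 2).
- With quadratic cost and monotone input constraints, the almost-sure conclusion of [1, Theorem 1] extends to arbitrary state-moment constraints under a range condition. It also holds for optima of the moment-constrained problem over all causal policies (Theorem 3, which contains [1, Theorem 1]).

*Notation:* For a random vector $z$, let $\delta z=z-\mathbb E[z]$, and let $\operatorname{span}(z)\subset L^2$ be the span of the components of $\delta z$. Its dimension is $\operatorname{rank}\operatorname{Cov}(z)$. The symbol $\dagger$ denotes the pseudoinverse and $\preceq$ the semidefinite order. We often use the following fact about real matrices of equal size:

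$$SS^\top=S'S'^\top\ \Longrightarrow\ S=S'O\ \text{ for an orthogonal }O.\tag{1}$$

## II. Problem Description

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N-1,\tag{2}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The vectors $x_0\sim\mathcal N(\mu_0,P_0)$ and $w_k\sim\mathcal N(0,I)$ are mutually independent. Write $(\mu_k,P_k)$ and $(v_k,\Sigma_k)$ for the means and covariances of $x_k$ and $u_k$. Our reference problem is

$$\begin{aligned}\min\quad&\sum_{k=0}^N\mathbb E[x_k^\top Q_kx_k]+\sum_{k=0}^{N-1}\mathbb E[u_k^\top R_ku_k]\\ \text{subject to}\quad&(\mu_{k+1},P_{k+1})\in\mathcal X_{k+1},\quad(v_k,\Sigma_k)\in\mathcal U_k,\quad 0\le k<N,\end{aligned}\tag{3}$$

where $Q_k\succeq0$, $R_k\succ0$, and the constraint sets are arbitrary.

**Definition 1.** A set $\mathcal S$ of mean–covariance pairs is *monotone* if $(\mu,P)\in\mathcal S$ and $0\preceq P'\preceq P$ imply $(\mu,P')\in\mathcal S$.

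All constraint sets in [1] are monotone.

**Definition 2.** Two policies are *marginally equivalent* if they give the same law to each $x_k$ and the same law to each $u_k$.

Such policies agree on (3). They also agree on every other cost or constraint built from these laws, including stagewise chance constraints on arbitrary Borel sets.

### A. Controllers

Let $\Pi$ be the class of square-integrable input sequences for which each $w_k$ is independent of $(x_0,w_{0:k-1},u_{0:k})$. It includes nonlinear, randomized and history-dependent policies. The subclass $\Pi_{\rm aff}$ consists of the history-affine policies

$$u_k=v_k+\sum_{i\le k}K_{k,i}\,\delta x_i.$$

A *deterministic Markovian* policy has the form $u_k=\varphi_k(x_k)$ with $\varphi_k$ Borel. An *affine controller of order* $(d_k)$ has the form

$$u_k=v_k+K_k\delta x_k+L_k\xi_k,\qquad \xi_{k+1}=C_k\delta x_k+F_k\xi_k,\qquad \xi_k\in\mathbb R^{d_k}.\tag{4}$$

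Only $\xi_k$ is carried between steps. If $d_0=0$, the controller belongs to $\Pi_{\rm aff}$. If $d_0>0$, we draw an independent $\xi_0\sim\mathcal N(0,I)$ and call the controller *seeded*. If every $d_k=0$, it is *affine Markovian*.

### B. Second-Moment Formulation

Let $M_k$ be the covariance of $(x_k,u_k)$. Its diagonal blocks are $P_k$ and $\Sigma_k$. Every policy in $\Pi$ satisfies

$$P_{k+1}=[A_k\ B_k]\,M_k\,[A_k\ B_k]^\top+G_kG_k^\top.\tag{5}$$

We call a sequence $M_k\succeq0$ *consistent* if its upper-left blocks start at $P_0$ and obey (5). Define

$$r_k=\operatorname{rank}P_k,\qquad \rho_k=r_0+\sum_{i<k}\operatorname{rank}G_i,\qquad \nu=\max\{n+1,m\}.$$

Under a history-affine policy, $\delta x_k$ and $\delta u_k$ are linear in $\delta x_0$ and the vectors $G_iw_i$, $i<k$. Hence $\operatorname{rank}M_k\le\rho_k$ for such a policy.

As in [1], [4], set $H_k=\operatorname{Cov}(u_k,x_k)P_k^\dagger$. The residual $\delta u_k-H_k\delta x_k$ is uncorrelated with $x_k$. Writing $E_k$ for its covariance, we have

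$$\begin{aligned}\Sigma_k&=H_kP_kH_k^\top+E_k,\\ P_{k+1}&=(A_k+B_kH_k)P_k(A_k+B_kH_k)^\top+B_kE_kB_k^\top+G_kG_k^\top.\end{aligned}\tag{6}$$

**Remark 1.** Every policy has $r_k=n$ for all $k$ if

$$P_0\succ0,\qquad\operatorname{range}B_k\subseteq\operatorname{range}G_k,\qquad\operatorname{rank}[A_k\ G_k]=n\quad\text{for all }k.\tag{7}$$

Indeed, suppose $P_k\succ0$ and $a^\top P_{k+1}a=0$. Then $G_k^\top a=0$, so $B_k^\top a=0$. Equation (5) now gives $A_k^\top a=0$, and therefore $a=0$. Condition (7) covers the case $P_0\succ0$, $G_kG_k^\top\succ0$.

## III. Policy Construction and Equivalence

### A. Finite-Memory Policy Construction

The marginal laws need not determine $\operatorname{Cov}(u_k,x_k)$. We use this freedom to lower the rank of $M_k$, and then turn low rank into low controller order.

> **Algorithm 1: Finite-memory policy construction**
> 1. **Input:** the moments $v_k,M_k$ of a policy, and a target rank $\ell\in\{\nu,n\}$.
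> 2. Replace each $M_k$ of rank above $\ell$, using Lemma 2(a) if $\ell=\nu$ and Lemma 2(b) if $\ell=n$.
> 3. **Output:** the controller (4) that Lemma 3 builds from the new sequence.

The first two lemmas concern one step, so we omit the index $k$. Lemma 1 absorbs the residual into the gain without changing the next state covariance.

**Lemma 1.** Suppose $\operatorname{range}B\subseteq\operatorname{range}(AP)$. There are a gain $H'$ and a matrix $D\succeq0$ such that

$$(A+BH')P(A+BH')^\top=\operatorname{Cov}(Ax+Bu),\qquad H'PH'^\top=\Sigma-2D.$$

Moreover, $D\ne0$ if $E\neq0$.

*Proof.* Choose $Z$ with $APZ=B$. Put $\Theta=I+HPZ$ and $W=Z^\top PZ$, and consider

$$\Theta D+D\Theta^\top+DWD=E.\tag{8}$$

We use the standard existence theorem for Riccati equations [13]: if $W,E\succeq0$ and $(\bar A,W)$ is stabilizable in continuous time, then $\bar A^\top D+D\bar A-DWD+E=0$ has a real symmetric solution $D\succeq0$.

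Take $\bar A=-\Theta^\top$. If a complex vector $a$ satisfies $Wa=0$, then $PZa=0$ and so $\bar A^\top a=-a$. Thus every uncontrollable eigenvalue equals $-1$, and (8) has a solution $D\succeq0$. This solution is nonzero if $E\ne0$.

Set $H'=H+DZ^\top$. Since $(A+BH)PZ=B\Theta$,

$$(A+BH')P(A+BH')^\top=(A+BH)P(A+BH)^\top+B(\Theta D+D\Theta^\top+DWD)B^\top.$$

By (6) and (8), this equals $\operatorname{Cov}(Ax+Bu)$. Similarly,

$$H'PH'^\top=HPH^\top+(\Theta-I)D+D(\Theta-I)^\top+DWD=\Sigma-2D.\qquad\blacksquare$$

Lemma 2 relies on a theorem of Blekherman, Plaumann, Sinn and Vinzant [9], reproved by Hanselka and Sinn [10]:

> Every real symmetric $n\times n$ polynomial matrix $\Omega(t)$ that is positive semidefinite for all real $t$ equals $V(t)V(t)^\top$ for some real $n\times(n+1)$ polynomial matrix $V(t)$.

**Lemma 2.** Let $A$ and $B$ be arbitrary, and let $(x,u)$ have covariance $M$. There is a covariance $M'\succeq0$ that gives the same $\operatorname{Cov}(x)$ and $\operatorname{Cov}(Ax+Bu)$ and satisfies whichever of the following is prescribed:

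(a) $\Sigma'=\Sigma$ and $\operatorname{rank}M'\le\nu$;

(b) $\Sigma'\preceq\Sigma$ and $\operatorname{rank}M'\le n$.

*Proof.* In both parts we construct matrices $S,U$ and take

$$M'=\begin{bmatrix}S\\U\end{bmatrix}\begin{bmatrix}S\\U\end{bmatrix}^\top.$$

[Proof of (a)] Factor $\Omega(t)=\operatorname{Cov}(Ax+tBu)$ as $V(t)V(t)^\top$ by the quoted theorem. Each diagonal entry of $\Omega$ has degree at most two and is the sum of the squares in a row of $V$. Hence $V(t)=X+tY$ for constant matrices $X,Y$. Pad them with zeros to $\nu$ columns. Then

$$XX^\top=APA^\top,\qquad YY^\top=B\Sigma B^\top,\qquad(X+Y)(X+Y)^\top=\Omega(1).$$

Since $\nu\ge\max\{n,m\}$, there are factorizations $P=S_0S_0^\top$ and $\Sigma=U_0U_0^\top$ with $\nu$ columns. By (1), $X=AS_0O_1$ and $Y=BU_0O_2$ for orthogonal $O_1,O_2$.

Take $S=S_0O_1$ and $U=U_0O_2$. Then $SS^\top=P$, $UU^\top=\Sigma$ and $AS+BU=X+Y$, as required.

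[Proof of (b)] Let $\eta\sim\mathcal N(0,I_n)$ be independent of $(x,u)$, and let $\varepsilon>0$. Apply Lemma 1 to the state $Ax+\varepsilon\eta$ and the input $Bu$, with both system matrices equal to $I_n$. Its hypothesis holds because this state has nonsingular covariance.

Let $X_\varepsilon$ be the square root of that covariance, and put $Y_\varepsilon=H'X_\varepsilon$. Then

$$X_\varepsilon X_\varepsilon^\top=APA^\top+\varepsilon^2I,\quad Y_\varepsilon Y_\varepsilon^\top\preceq B\Sigma B^\top,\quad(X_\varepsilon+Y_\varepsilon)(X_\varepsilon+Y_\varepsilon)^\top=\Omega(1)+\varepsilon^2I.$$

These $n\times n$ matrices stay bounded as $\varepsilon\to0$. A subsequential limit $(X,Y)$ satisfies the same relations with $\varepsilon=0$.

By (1), $X=AS$ for some $S=P^{1/2}O$ with $O$ orthogonal. Put $T=B\Sigma^{1/2}$. From $YY^\top\preceq TT^\top$ we get $TT^\dagger Y=Y$ and $(T^\dagger Y)(T^\dagger Y)^\top\preceq I$. Thus $U=\Sigma^{1/2}T^\dagger Y$ satisfies $BU=Y$ and $UU^\top\preceq\Sigma$. ∎

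Lemma 3 shows that low rank can be realized with little memory and no fresh randomization.

**Lemma 3.** Let $(M_k)$ be consistent and $(v_k)$ arbitrary. Fix integers $\ell\ge n$ and $0\le d_0\le\ell-r_0$, and put $\ell_k=\min\{\ell,d_0+\rho_k\}$. If $\operatorname{rank}M_k\le\ell_k$ for all $k<N$, then a controller (4) of order $d_k=\ell_k-r_k$ has input means $v_k$ and joint covariances $M_k$.

*Proof.* We maintain two properties: $\operatorname{Cov}(x_k)=P_k$, and the space $\mathcal I_k=\operatorname{span}(x_k,\xi_k)$ has dimension $\ell_k$. Both hold at $k=0$.

Let the vector $\zeta$ list an orthonormal basis of $\mathcal I_k$, and write $\delta x_k=S\zeta$. Choose a factor of $M_k$ with $\ell_k$ columns, with upper block $S'$ and lower block $U'$. By (1), $S=S'O$. Define $u_k=v_k+U'O\zeta$. This input has the form (4) and gives the joint covariance $M_k$. By (5), $\operatorname{Cov}(x_{k+1})=P_{k+1}$.

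Suppose $k+1<N$. The components of $A_k\delta x_k+B_k\delta u_k$ lie in $\mathcal I_k$, so

$$\mathcal I_k+\operatorname{span}(x_{k+1})=\mathcal I_k\oplus\operatorname{span}(G_kw_k).$$

This space has dimension $\ell_k+\operatorname{rank}G_k\ge\ell_{k+1}$. Its subspace $\operatorname{span}(x_{k+1})$ has dimension $r_{k+1}\le\operatorname{rank}M_{k+1}\le\ell_{k+1}$.

We can therefore enlarge that subspace to dimension $\ell_{k+1}$ by adjoining $\ell_{k+1}-r_{k+1}$ elements of $\mathcal I_k$. Take these elements as $\xi_{k+1}$. They are linear in $(\delta x_k,\xi_k)$, as (4) requires. ∎

### B. Equivalence of the Constructed Policy

The next theorem makes no assumption on the cost, the constraints, or the optimality of the policy.

**Theorem 1.** Let $\pi\in\Pi_{\rm aff}$, and let $r_k$ be the ranks of its state covariances.

(a) The policy $\pi$ is marginally equivalent to an unseeded controller (4) with
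$$d_k\le\max\{n+1,m\}-r_k.$$
In particular, one scalar of memory suffices if $m\le n+1$ and every $P_k\succ0$.

(b) An unseeded controller with $d_k\le n-r_k$ has the same state laws and input means as $\pi$, and input covariances $\Sigma_k'\preceq\Sigma_k$. It is affine Markovian if every $P_k\succ0$.

(c) For an arbitrary $\pi\in\Pi$, both statements hold with means and covariances in place of laws, if a seed is allowed. The bounds on $d_k$ then also cover the seed dimension $d_0$.

*Proof.* Run Algorithm 1 with $\ell=\nu$ for (a) and $\ell=n$ for (b). By Lemma 2, the new sequence $(M_k')$ is consistent, has the same state covariances, and has the stated input covariances.

If $\pi\in\Pi_{\rm aff}$, then $\operatorname{rank}M_k'\le\min\{\ell,\operatorname{rank}M_k\}\le\min\{\ell,\rho_k\}$. Hence Lemma 3 applies with $d_0=0$. The state means agree because the input means do. Both closed loops are Gaussian, so equal moments give equal laws.

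For (c), apply Lemma 3 with $d_0=\ell-r_0$, which makes $\ell_k=\ell$ for all $k$. ∎

### C. Markovian Policies with the Same Marginal Laws

Nonlinear feedback can remove the last scalar while keeping every marginal exactly Gaussian. The following lemma replaces an independent Gaussian vector by a function of the state, without changing finitely many prescribed projections.

**Lemma 4.** Let $z\in\mathbb R^r$ and $e\in\mathbb R^s$ be independent standard Gaussian vectors. Let $T_1,\dots,T_J$ be linear maps on $\mathbb R^r\times\mathbb R^s$. Suppose each $\ker T_j$ contains a vector $h_j$ whose $\mathbb R^r$-component $h_j^z$ is nonzero. Then there is a Borel map $b$ such that $T_j(z,b(z))$ and $T_j(z,e)$ have the same law for every $j$.

*Proof.* The claim is trivial unless $J,s\ge1$. Choose $\theta\in\mathbb R^r$ orthogonal to none of the $h_j^z$, and rescale each $h_j$ so that $\theta^\top h_j^z=1$. Let $f_0$ be the density of $(z,e)$ and $p$ the density of $z$. Norms and inner products of functions of $z$ are taken in $L^2(p)$.

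Let $\mathcal D$ be the set of smooth, strictly positive probability densities $f$ that equal $f_0$ outside a compact set and give the same laws as $f_0$ to $z$ and to every $T_j(z,e)$. For $f\in\mathcal D$, define

$$b_f(z)=\frac1{p(z)}\int e\,f(z,e)\,de,\qquad a(f)=\max_{1\le q\le s}\mathbb E_f\big|e_q-b_{f,q}(z)\big|>0.$$

We will move within $\mathcal D$ so that $a(f)\to0$ and $b_f$ converges.

**Step 1: an amplitude.** Fix $f\in\mathcal D$ and an index $q$ attaining $a=a(f)$. By approximating a sign function, choose a smooth, compactly supported $\tau(z,e)$ with

$$|\tau|\le1,\qquad\mathbb E_f[(e_q-b_{f,q})\tau]>a/2.$$

For a nonzero, smooth, compactly supported cutoff $0\le\chi(e)\le1$, put

$$\tau_\chi(z)=\frac{\int f\chi\tau\,de}{\int f\chi\,de},\qquad g=\tfrac14f\chi\,(\tau-\tau_\chi).$$

Then $g$ is smooth with compact support, $|g|\le f/2$, and $\int g\,de=0$ for every $z$. As $\chi\uparrow1$, dominated convergence gives

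$$\iint e_q\,g\ \to\ \tfrac14\mathbb E_f[(e_q-b_{f,q})\tau]>a/8.$$

Fix $\chi$ so that the left side exceeds $a/8$. The function $\beta=p^{-1}\int e\,g\,de$ then satisfies $\|\beta\|\ge a/8$.

**Step 2: an invisible oscillation.** For $\lambda\ge1$, define

$$g_\lambda=\operatorname{Re}\Big[(i\lambda)^{-J}\,\partial_{h_1}\cdots\partial_{h_J}\big(g\exp(i\lambda\theta^\top z)\big)\Big].$$

This function vanishes outside $\operatorname{supp}g$. By the product rule, $g_\lambda=g\cos(\lambda\theta^\top z)+O(1/\lambda)$ uniformly.

Let $\psi$ be a smooth function. Integration by parts gives $\iint(\psi\circ T_j)\,g_\lambda=0$, because $\partial_{h_j}(\psi\circ T_j)=0$. It also gives $\iint\psi(z)\,g_\lambda=0$, because moving all derivatives onto $\psi$ leaves $g$ times a function of $z$.

On the compact set $\operatorname{supp}g$ we have $f+g_\lambda\ge f/2-O(1/\lambda)$. Thus $f+g_\lambda\in\mathcal D$ for large $\lambda$.

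The increment $\Delta=b_{f+g_\lambda}-b_f$ equals $\beta\cos(\lambda\theta^\top z)+O(1/\lambda)$ and is supported in a fixed compact set. By the Riemann–Lebesgue lemma, as $\lambda\to\infty$,

$$\Delta\to0\text{ weakly},\qquad\|\Delta\|^2\to\tfrac12\|\beta\|^2\ge\frac{a^2}{128},\qquad\mathbb E_{f+g_\lambda}|e|^2\to\mathbb E_f|e|^2.\tag{9}$$

**Step 3: iteration.** Starting from $f_0$, apply Steps 1 and 2 repeatedly to obtain $f_t\in\mathcal D$. Write $b_t=b_{f_t}$ and $\Delta_t=b_{t+1}-b_t$. By (9), we can take each $\lambda$ so large that

$$\|\Delta_t\|^2\ge\frac{a(f_t)^2}{256},\qquad|\langle\Delta_t,\Delta_{t'}\rangle|\le4^{-t}\ \ (t'<t),\qquad\mathbb E_{f_{t+1}}|e|^2\le\mathbb E_{f_t}|e|^2+2^{-t}.$$

For $t_1<t_2$, expanding the square gives

$$\Big|\,\|b_{t_2}-b_{t_1}\|^2-\sum_{t=t_1}^{t_2-1}\|\Delta_t\|^2\Big|\le2\sum_{t\ge t_1}t\,4^{-t}.\tag{10}$$

We have $b_0=0$, and Jensen's inequality gives $\|b_t\|^2\le\mathbb E_{f_t}|e|^2\le s+2$. Taking $t_1=0$ in (10) shows that $\sum_t\|\Delta_t\|^2<\infty$. Hence $a(f_t)\to0$. By (10) again, $b_t$ converges in $L^2(p)$ to some Borel map $b$.

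For every bounded 1-Lipschitz function $\psi$,

$$\big|\mathbb E_{f_t}\psi(z,e)-\mathbb E\,\psi(z,b(z))\big|\le s\,a(f_t)+\|b_t-b\|\to0.$$

So the laws with densities $f_t$ converge weakly to the law of $(z,b(z))$. Their images under $T_j$ do not depend on $t$, which proves the claim. ∎

Call a covariance matrix of $(x,u)$ *obstructed at step $k$* if $\operatorname{span}(x)$ is a proper subspace of $\operatorname{span}(u)$ or of $\operatorname{span}(A_kx+B_ku)$. Inclusions between these spans depend only on the covariance matrix.

**Theorem 2.** Let $\pi\in\Pi_{\rm aff}$.

(a) If $m\le n$ and $P_k\succ0$ for all $k<N$, then $\pi$ is marginally equivalent to a deterministic Markovian policy.

(b) In general, such a policy exists if and only if, for each $k<N$, some unobstructed $M_k'\succeq0$ gives the same covariances as $M_k$ to $x$, $u$ and $A_kx+B_ku$.

*Proof.* [Sufficiency in (b)] Fix $k$ and omit it. Take a Gaussian pair $(x,u)$ with means $\mu,v$ and covariance $M'$, and put $y=Ax+Bu$. Write

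$$\delta x=Sz,\qquad\delta u=T_1(z,e),\qquad\delta y=T_2(z,e):=ASz+BT_1(z,e),$$

where $S$ is injective and $(z,e)$ is standard Gaussian.

If $T_j$ does not depend on $e$, any substitution for $e$ preserves its law. Otherwise $\operatorname{span}(T_j(z,e))$ is not contained in $\operatorname{span}(x)$. It then cannot contain $\operatorname{span}(x)$, since the inclusion would be proper. So $z$ is not a linear function of $T_j(z,e)$, and $\ker T_j$ contains a vector with nonzero $z$-component.

Apply Lemma 4 to the maps $T_j$ that depend on $e$, and set

$$\varphi(x)=v+T_1(z,b(z)),\qquad z=S^\dagger(x-\mu).$$

For $x\sim\mathcal N(\mu,P)$, the vectors $\varphi(x)$ and $Ax+B\varphi(x)$ have the laws of $u$ and $y$. Adding the independent noise gives the correct law to the next state. Induction on $k$ proves marginal equivalence.

[Necessity in (b)] Let $(x,u)$ be the pair at step $k$ under an equivalent deterministic Markovian policy, and let $M'$ be its covariance. By (5), $M'$ gives the three required covariances.

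The vector $u$ is Gaussian. So is $y=Ax+Bu$, as we see by dividing the characteristic function of $y+Gw$ by that of $Gw$.

Suppose $\operatorname{span}(x)\subsetneq\operatorname{span}(u)$. Then $(x,u)$ is jointly Gaussian, and some nonzero element of $\operatorname{span}(u)$ is independent of $x$. This contradicts $u=\varphi(x)$. The same argument applies to $y$, so $M'$ is unobstructed.

[Proof of (a)] Here $\operatorname{span}(x_k)$ has dimension $n$, and the other two spans have dimension at most $n$. Thus $M_k$ itself is unobstructed. ∎

### D. Almost-Sure Equivalence at an Optimum

Theorems 1 and 2 preserve laws. For optimal policies we also obtain equality of the control actions.

**Theorem 3.** Suppose every $\mathcal U_t$ is monotone. Let $\pi$ be optimal for (3) over $\Pi_{\rm aff}$, or optimal over $\Pi$. Then

$$u_k=v_k+H_k(x_k-\mu_k)\quad\text{almost surely}$$

at every step $k$ where at least one of the following holds:

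(a) $\operatorname{range}B_k\subseteq\operatorname{range}(A_kP_k)$;

(b) the sets $\mathcal X_{k+1},\dots,\mathcal X_N$ are monotone.

*Proof.* It suffices to show that $E_k=0$.

[Proof under (a)] Suppose $E_k\ne0$, and take $H'$ and $D\ne0$ from Lemma 1. Replace $M_k$ by the covariance of $(x_k,H'x_k)$ and keep every other $M_t$. The sequence stays consistent, and no rank increases.

Realize it by Lemma 3 with $\ell=n+m$ and the original input means. Use $d_0=0$ for the class $\Pi_{\rm aff}$ and $d_0=\ell-r_0$ for the class $\Pi$. The new policy lies in the same class as $\pi$.

Among the moments in (3), only $\Sigma_k$ changes, and it becomes $\Sigma_k-2D$. The new policy is therefore feasible, and its cost is lower by $2\operatorname{Tr}(R_kD)>0$. This contradicts optimality.

[Proof under (b)] We use the residual deletion of [1]. Follow $\pi$ before step $k$, and apply $u_t=v_t+H_t(x_t-\mu_t)$ for $t\ge k$. The means do not change. Induction in (6) shows that, for $t\geq k$, the new covariances satisfy

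$$P_t'\preceq P_t,\qquad\Sigma_t'=H_tP_t'H_t^\top\preceq\Sigma_t-E_t.$$

The new policy is feasible and lies in the same class. Its cost is lower by at least $\operatorname{Tr}(R_kE_k)$, so $E_k=0$. ∎

Case (b) over $\Pi_{\rm aff}$ recovers [1, Theorem 1]. Case (a) places no restriction on the state constraint sets, and it holds whenever $A_k$ and $P_k$ are invertible. Unlike the argument in [5], it needs no convexity, differentiability or multipliers.

**Corollary 1.** Suppose every $\mathcal U_k$ is monotone. If every $\mathcal X_k$ is monotone, or if (7) holds, then the infimum of (3) over $\Pi$ equals its infimum over affine Markovian policies.

*Proof.* Take any feasible policy. In the first case, apply the construction under (b) with $k=0$. In the second, apply Theorem 1(b),(c) and Remark 1. Either gives a feasible affine Markovian policy of no greater cost. ∎

### E. Effect of Limiting the Memory Further

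**Proposition 1.** For all $n,m\ge1$ and $0\le r\le n$, there are a system, a policy $\pi\in\Pi_{\rm aff}$ and a step $\kappa$ with $r_\kappa=r$ for which the following hold, even among seeded controllers (4).

(a) Matching all state and input covariances of $\pi$ requires $d_\kappa\ge\nu-r$.

(b) Matching all state covariances requires $d_\kappa\ge n-r$.

*Proof.* Take $\mu_0=0$ and $P_0=A_k=I$. Let $B_k$ add the first input component to one state coordinate, chosen cyclically. Let $G_k=I$ for $k<\nu$ and $G_k=0$ afterwards.

Apply zero input for $\nu$ steps. The history then linearly determines a vector $\eta\sim\mathcal N(0,I_\nu)$, made of the first components of $w_0,\dots,w_{\nu-1}$. Use $n$ steps to reach $x_\kappa=(\eta_1,\dots,\eta_r,0,\dots,0)$, and $n$ more to reach $x_{\kappa+n}=(\eta_1,\dots,\eta_n)$. Finally, apply

$$u_{\kappa+n}=\begin{cases}\eta,&m>n,\\(\eta_{n+1},0,\dots,0),&m\le n.\end{cases}$$

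No noise enters from step $\kappa$ on. Under any controller (4) that matches $P_\kappa$, the space $\operatorname{span}(x_{\kappa+n},u_{\kappa+n})$ therefore has dimension at most $r+d_\kappa$.

Matching $P_{\kappa+n}=I$ requires dimension at least $n$, which proves (b). If $m>n$, matching the last input covariance requires dimension at least $m=\nu$.

If $m\le n$, let $a$ be the coordinate vector actuated at the last step. Let $c$ be the covariance between the state and the first input component at that step. Matching the last input covariance and the final state covariance forces $ac^\top+ca^\top=0$, so $c=0$. The dimension is then at least $n+1=\nu$, which proves (a). ∎

Neither hypothesis of Theorem 2(a) can be dropped, and Theorem 3 can fail when both of its conditions fail.

- **Singular covariances.** Take $r=0$ above. Then $x_\kappa$ is constant, so a deterministic Markovian policy matching its law makes all later states constant.
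- **More inputs than states.** Take $m=n+1$, $\mu_0=0$, $A_k=G_k=P_0=I$ and $B_k=[I\ 0]$. Let $u_0=0$ and $u_1=(x_1,c)$, where $c$ is the first component of $2x_0-x_1$. Under any equivalent policy, the parallelogram identity forces the first $n$ components of $u_1$ to equal $x_1$. The last component is nondegenerate and independent of them, so it is not a function of $x_1$.
- **The range condition.** Take the scalar system $x_1=x_0+u_0+w_0$, $x_2=u_1+w_1$, with $x_0\sim\mathcal N(0,1)$, $Q_k=0$, $R_k=1$ and the constraint $P_2=2$. Every feasible policy costs at least $1$. The policy $u_0=0$, $u_1=x_0$ attains this cost and is not Markovian.

### F. Discussion

*1) Storage.* Suppose $m\le n$ and (7) holds. Lemma 3 alone, with $\ell=n+m$, would use up to $m$ scalars of memory. Theorem 1(a) reduces this to one, and the gains in (4) have at most $N(m+1)(n+1)$ entries.

*2) Scope of the equivalence.* Theorems 1 and 2 do not preserve correlations between different times, or between a state and an input. They therefore do not cover the exact probability that a whole trajectory is safe. The feedback in Theorem 2 is a limit of increasingly rapid oscillations, and we claim no regularity beyond measurability. The controller of Theorem 1 is the one suited to implementation.

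*3) Global optimality.* Corollary 1 answers the question in [1] affirmatively for the moment-constrained problem posed there. Its monotone case is a short step from [1] and [4]. A policy with non-Gaussian marginals can satisfy a chance constraint while violating its Gaussian moment reformulation. The corollary makes no claim about that different problem.

## IV. Extension to Output Feedback

Suppose the state is observed through linear measurements with independent Gaussian noise. The Kalman estimate $\hat x_k$ obeys a system of the form (2), driven by the innovations. The innovations and estimation errors do not depend on the policy. The error $x_k-\hat x_k\sim\mathcal N(0,\widetilde P_k)$ is independent of $\hat x_0$ and of the innovations up to step $k$ [14].

**Proposition 2.** Theorems 1(a), 1(b) and 2(a) hold for policies affine in the estimate history. The feedback acts on $\hat x_k$, and all rank conditions refer to $\operatorname{Cov}(\hat x_k)$. The laws of the true states are preserved.

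*Proof.* Apply the theorems to the estimate process. Under each policy involved, $\hat x_k$ is a function of $\hat x_0$ and the innovations up to step $k$. The law of $x_k$ is thus the convolution of the law of $\hat x_k$ with the fixed law $\mathcal N(0,\widetilde P_k)$. ∎

The order $d_k$ here counts memory in addition to the filter.

## V. Extension to Exact Value-at-Risk Costs

Theorems 1(a) and 2 preserve the exact value-at-risk

$$\operatorname{VaR}_\gamma(|u_k|)=\inf\{c:\mathbb P(|u_k|\le c)\ge\gamma\}$$

at every level $\gamma$, whereas [1] treats an upper bound. For $\gamma>1/2$, this cost is also monotone in the covariance.

The reason is Ehrhard's inequality [15]. Let $\Phi$ be the standard normal distribution function. If convex sets $K_1,K_2$ have standard Gaussian measures at least $\Phi(t_1),\Phi(t_2)$, then $\lambda K_1+(1-\lambda)K_2$ has measure at least $\Phi(\lambda t_1+(1-\lambda)t_2)$ for $\lambda\in[0,1]$.

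**Lemma 5.** Let $\mathcal C$ be closed and convex, and let $0\preceq\Sigma'\preceq\Sigma$. If $\alpha:=\mathcal N(v,\Sigma)(\mathcal C)>1/2$, then $\mathcal N(v,\Sigma')(\mathcal C)\ge\alpha$.

*Proof.* Put $F(\eta)=\mathcal N(v+(\Sigma-\Sigma')^{1/2}\eta,\Sigma')(\mathcal C)$. By Ehrhard's inequality, the set $K=\{(\eta,t):\Phi(t)\le F(\eta)\}$ is convex. Its standard Gaussian measure is $\mathbb E[F(\eta)]=\alpha$, where $\eta\sim\mathcal N(0,I)$.

If $q\notin K$, a separating half-space shows that $\alpha\le\Phi(|q|)$. Hence $(0,t)\in K$ whenever $0\le t<\Phi^{-1}(\alpha)$, and so $F(0)\ge\alpha$. ∎

Thus exact Gaussian chance constraints on closed convex sets, with risk below $1/2$, are monotone.

**Proposition 3.** Replace the cost in (3) by $\sum_k\operatorname{VaR}_\gamma(|u_k|)$ with $1/2<\gamma<1$, and suppose every $\mathcal U_k$ is monotone. Let $\pi\in\Pi_{\rm aff}$ be feasible. If every $P_k\succ0$, or every $\mathcal X_k$ is monotone, then a feasible affine Markovian policy has no greater cost.

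*Proof.* Use Theorem 1(b) in the first case and the construction under Theorem 3(b), from $k=0$, in the second. Both give a feasible affine Markovian policy with the same means and $\Sigma_k'\preceq\Sigma_k$. Apply Lemma 5 to the closed ball about the origin whose radius is the original value-at-risk. ∎

## VI. Demonstration

The constructions can be compared by hand. Take $n=m=3$, $N=2$, $\mu_0=0$ and $A_k=B_k=G_k=P_0=I$. The policy $u_0=0$, $u_1=2x_0-x_1$ stores all of $x_0$ and gives

$$P_1=2I,\qquad\Sigma_1=2I,\qquad P_2=5I.$$

No affine Markovian policy matches these values. Its gain would satisfy $KK^\top=I$ and $K+K^\top=0$, but a $3\times3$ skew-symmetric matrix is singular.

The table lists three replacements for $u_1$. Superscripts denote coordinates, and $\xi_1=x_0^{(3)}$.

| Construction | $u_1$ | Memory | $\Sigma_1$ | $P_2$ |
|---|---|---|---|---|
| Residual deletion [1] | $0$ | 0 | $0$ | $3I$ |
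| Theorem 1(b) | $(\sqrt2-1)\,x_1$ | 0 | $(6-4\sqrt2)I$ | $5I$ |
| Theorem 1(a) | $(-x_1^{(2)},\ x_1^{(1)},\ 2\xi_1-x_1^{(3)})$ | 1 | $2I$ | $5I$ |

Deleting the residual misses the terminal covariance. The second policy comes from the solution $D=(2\sqrt2-2)I$ of (8), and it meets the terminal covariance with less input. The third matches every marginal law with one stored scalar. By Theorem 2, a nonlinear Markovian policy matches them with none.

## VII. Conclusions

For linear Gaussian systems, the marginal laws of any history-affine policy can be reproduced by an affine controller of order $\max\{n+1,m\}-r_k$, and no smaller bound holds in general. With nonsingular state covariances and $m\le n$, one scalar suffices, and nonlinear feedback needs no memory. For quadratic cost and monotone input constraints, optimal policies are themselves affine Markovian under arbitrary state-moment constraints, at every step where the range condition holds. Whether the feedback of Theorem 2 can be made continuous under useful assumptions is left open.
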